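# Increasing Returns and the Limits of the Transversality Condition in Stochastic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much nonconcavity is compatible with necessity of the standard transversality condition (STVC) in one-sector growth. Utility is $c^\alpha/\alpha$ with $0<\alpha<1$, the discount factor is $\beta<1$, and shocks are i.i.d. and multiplicative, with compact support in $(0,\infty)$. The production function is increasing and continuously differentiable, satisfies the Inada condition at zero, and permits only bounded growth. For every nondegenerate discrete shock distribution, we show that the STVC is necessary for all such technologies with output elasticity at most $\eta$ if and only if $\beta\eta^\alpha\le 1$. Above this threshold there is a smooth technology with interior optimal paths along which the expected discounted value of capital diverges geometrically, although utility is bounded and capital stays in a compact subset of $(0,\infty)$. Without uncertainty, or with absolutely continuous shocks, no bound on the elasticity is needed. We also give a class of technologies for which a suitable three-valued shock makes the STVC fail from every initial condition.

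*Keywords:* Transversality condition, stochastic growth, increasing returns, CRRA utility.

*JEL Classification Numbers:* C61, D90, O41

## 1 Introduction

The standard transversality condition (STVC) requires the expected discounted value of capital to vanish in the long run. The usual way to prove its necessity is to scale the optimal path down. For deterministic problems, necessity results are due to Weitzman (1973), Ekeland and Scheinkman (1986), and, for a related condition, Michel (1990). Kamihigashi (2001) extends them to stochastic problems. He shows in particular that the STVC is necessary in concave growth models with CRRA utility and finite lifetime utility, and he suggests that uncertainty makes little difference to the question. Kamihigashi (2005) covers bounded utility as well. Bosi, Desmarchelier, and Pham (2026) give a recent continuous-time treatment.

These results do not settle the case of increasing returns, where a scaled-down path need not be feasible. Nor do the familiar counterexamples. Halkin's (1974) is undiscounted, and the asset price bubbles of Kamihigashi (1998) and Montrucchio and Privileggi (2001) involve unbounded utility or unbounded risk aversion. One might expect the STVC to be automatic in a smooth, stationary, discounted model with bounded utility.

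This paper shows that it is not, and locates the point at which it fails. We take the model of Brock and Mirman (1972) with utility $c^\alpha/\alpha$, $0<\alpha<1$, and replace concavity of the production function by a bound $\eta$ on its elasticity. The scaling argument covers $\eta\le1$. We show that the exact range is

$$\eta\le\beta^{-1/\alpha}.$$

This range is the same for every nondegenerate discrete shock distribution with compact support in $(0,\infty)$, however small its variance. In the deterministic model there is no restriction on $\eta$. Thus an arbitrarily small amount of uncertainty changes the answer.

Nonconcave growth models are studied by Dechert and Nishimura (1983) in the deterministic case and by Majumdar, Mitra, and Nyarko (1989) in the stochastic case. The closest results to ours concern interiority and the Euler equation. Nishimura, Rudnicki, and Stachurski (2006) obtain both when the shock has a smooth density, and Rincón-Zapatero (2020) derives the Euler equation for nonconcave problems with interior solutions. Our results for deterministic and smooth shocks serve mainly as benchmarks. The threshold and the counterexamples appear to be new.

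The counterexamples rest on what we call *barriers*: stocks below which the planner never chooses to go, even if he must consume nothing. A barrier acts like a lower bound on capital, although the problem imposes no such bound. The underlying comparison between discounting and expansion is familiar from Hölder estimates for value functions (Bardi and Capuzzo-Dolcetta, 1997, Chapter III).

Section 2 presents the model and the deterministic case. Section 3 states the main theorems, Section 4 applies them, and Section 5 concludes. Proofs are in Appendix A.

## 2 The Model and the Deterministic Case

Given $y_0>0$, the planner solves

$$
\begin{cases}
\displaystyle\max\ \sum_{t=0}^\infty\beta^tEu(c_t)\\[2mm]
\text{s.t. }\ c_t=y_t-x_{t+1},\quad 0\le x_{t+1}\le y_t,\quad y_{t+1}=z_{t+1}f(x_{t+1}),
\end{cases}\tag{2.1}
$$

where $x_{t+1}$ is a measurable function of $z_1,\dots,z_t$. The following assumptions hold throughout.

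**Assumption 2.1.** $\beta\in(0,1)$ and $u(c)=c^\alpha/\alpha$ with $\alpha\in(0,1)$.

**Assumption 2.2.** The $z_t$ are i.i.d. Their distribution $\mu$ has compact support in $(0,\infty)$, with endpoints $\underline z\le\overline z$.

**Assumption 2.3.** $f:\mathbb R_+\to\mathbb R_+$ is continuous, with $f(0)=0$. It is $C^1$ on $(0,\infty)$, with $f'>0$. Moreover $\lim_{x\downarrow0}f'(x)=\infty$ and $\lim_{x\uparrow\infty}f(x)/x=0$.

A *shock distribution* is any $\mu$ satisfying Assumption 2.2, and a *technology* is any $f$ satisfying Assumption 2.3. Feasible paths from $y_0$ are uniformly bounded, so lifetime utility is finite, and optimal paths exist.

For an optimal path, let

$$Q_t=\beta^tE[u'(c_t)x_{t+1}],\tag{2.2}$$

with $u'(0)=\infty$. The STVC is the condition $Q_t\to0$. A path is *interior* if $c_t>0$ and $x_{t+1}>0$ almost surely for all $t$.

**Proposition 2.1.**

(i) *Along any optimal path, $y_t$ and $x_{t+1}$ stay in a nonrandom compact subset of $(0,\infty)$.*

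(ii) *There is a relatively closed set $Z\subset(0,\infty)$ of Lebesgue measure zero such that, if $y_0\notin Z$, every optimal path is interior and has $Q_t<\infty$ for all $t$. If in addition $\mu$ has finite support, every such path satisfies the Euler equation*

$$u'(c_t)=\beta E_t[u'(c_{t+1})z_{t+1}f'(x_{t+1})].\tag{2.3}$$

**Proposition 2.2.** *If $\mu$ is degenerate, every optimal path satisfies the STVC.*

Proposition 2.2 is to be expected from the deterministic literature. We include it because it holds for every technology.

## 3 The Stochastic Case

Define the output elasticity and its supremum by

$$\nu(x)=\frac{xf'(x)}{f(x)},\qquad \eta_f=\sup_{x>0}\nu(x)\in(0,\infty].\tag{3.1}$$

A concave technology has $\eta_f\le1$. Let $p_a$ be the total mass of the atoms of $\mu$. Let $p_s\ge p_a$ be the mass of the part of $\mu$ that is singular with respect to Lebesgue measure.

**Theorem 3.1.** *Suppose one of the following holds:*

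(i) $\beta\eta_f^\alpha\le1$;

(ii) $\eta_f<\infty$ *and* $\beta p_s\eta_f^\alpha<1$;

(iii) *$\mu$ is absolutely continuous.*

*Then along every optimal path consumption is bounded away from zero and $Q_t=O(\beta^t)$. In particular, the STVC holds.*

Our main result shows that these bounds are sharp. It takes the shock distribution as given.

**Theorem 3.2.** *Suppose $\mu$ has at least two atoms, and let $\eta<\infty$ satisfy $\beta p_a\eta^\alpha>1$. Let $R>1$. Then there are a technology $f$, which is $C^\infty$ on $(0,\infty)$ and has $\eta_f\le\eta$, a nonempty open interval $I$, and a constant $C>0$ such that every optimal path from every $y_0\in I$ is interior and satisfies*

$$CR^t\le Q_t<\infty\qquad\text{for all }t.\tag{3.2}$$

The next result takes the technology as given.

**Theorem 3.3.** *Let $f$ be a technology with $\beta\eta_f^\alpha>1$.*

(i) *There are a two-valued shock distribution and an initial output $y_0$ such that every optimal path has $c_0=0$ and $Q_t=\infty$ for all $t$.*

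(ii) *Suppose also that $\nu(x)\to\rho\in(0,1)$ as $x\downarrow0$, and that*

$$\eta_f^{-\alpha}+\rho^{1-\alpha}<\beta.\tag{3.3}$$

*Then there are a three-valued shock distribution and $R>1$ such that $\liminf_t Q_t/R^t>0$ along every optimal path from every $y_0>0$.*

**Remark 3.1.** Part (i) shows that $u'(0)=\infty$ does not guarantee positive consumption. The failure in part (ii) is not confined to corner solutions. By Proposition 2.1, outside a closed null set of initial outputs, all optimal paths there are interior and satisfy (2.3).

The following heuristic explains the threshold. Suppose a stock reproduces itself with probability $q$ when nothing is consumed, and the elasticity there is $\eta>1$. Suppose also that losing this stock is very costly. Consuming a small amount $\epsilon$ yields utility of order $\epsilon^\alpha$. The resulting shortfall becomes large after $n\approx\ln(1/\epsilon)/\ln\eta$ periods, so its expected discounted cost is of order $(\beta q)^n$. The cost dominates the gain when $\beta q\eta^\alpha>1$, and the stock is then a barrier.

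Uncertainty is essential, because the reward for abstaining must come in some other state. Barriers also propagate backward: a stock that leads to a sufficiently strong barrier with positive probability is itself a barrier. If a run of shocks pushes output rapidly toward such a stock from above, consumption vanishes fast enough for $Q_t$ to diverge.

## 4 Applications

### 4.1 Exact Thresholds

**Proposition 4.1.** *Let $\mu$ be discrete and nondegenerate, and let $1\le\eta<\infty$. The following are equivalent:*

(a) $\beta\eta^\alpha\le1$.

(b) *For every technology with $\eta_f\le\eta$, every optimal path satisfies the STVC.*

(c) *For every technology that is $C^\infty$ on $(0,\infty)$ and has $\eta_f\le\eta$, every interior optimal path satisfies $\liminf_tQ_t<\infty$.*

**Proposition 4.2.** *Let $f$ be a technology. The STVC is necessary for every shock distribution and every initial output if and only if $\beta\eta_f^\alpha\le1$.*

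For example, with $\beta=0.95$ and $\alpha=1/2$, the critical elasticity is about $1.108$.

**Remark 4.1.** Suppose $\mu$ has at least two atoms and no singular continuous part, so that $p_a=p_s=p$. By Theorems 3.1 and 3.2, statement (b) holds if $\beta p\eta^\alpha<1$ and fails if $\beta p\eta^\alpha>1$. We do not treat the case of equality when $p<1$.

### 4.2 A Cobb–Douglas Technology with a Threshold

Theorem 3.3(ii) applies to technologies whose productivity rises near a critical stock, in the spirit of Azariadis and Drazen (1990). Let $\beta=0.95$, $u(c)=2\sqrt c$, and

$$f(x)=x^{1/3}\,\frac{1+2x^{52}}{1+x^{52}}.\tag{4.1}$$

Here $\rho=1/3$ and $\eta_f\ge\nu(1)=9$, so the left side of (3.3) is below $0.92$. Hence, for a suitable three-valued shock, $Q_t$ diverges geometrically from every initial output. With no shocks, the STVC holds from every initial output.

On interior optimal paths, this example meets all the hypotheses of Kamihigashi (2001, Proposition 4.4) except convexity of the feasible sets and concavity of the technology. It also shows that convexity and concavity cannot be dropped from his stochastic version of Michel's theorem (his Theorem 3.1). Indeed, the path that consumes everything at once entails a finite loss, and the conclusion of that theorem for this comparison path is $\liminf_tQ_t\le0$.

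## 5 Concluding Remarks

In model (2.1), necessity of the STVC extends beyond concavity up to the elasticity $\beta^{-1/\alpha}$. Under nondegenerate discrete shocks it extends no further. Beyond that point, discounting, bounded utility, smoothness, stationarity, and interiority together do not even keep the value of capital bounded.

Our interior counterexamples use exact relations between the technology and the values of the shock, and we do not claim that they survive perturbations of those relations. The mechanism also needs $u(0)$ to be finite, which is why we take $\alpha>0$.

## A Proofs

### A.1 General Results

For all large $b$ we have $\overline zf(b)\le b$. On $[0,b]$, problem (2.1) is then a discounted dynamic program with bounded continuous returns. We use the following standard facts (see Stokey and Lucas, 1989, Chapter 9). The value function $V$ is continuous and satisfies

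$$V(y)=\max_{0\le x\le y}\{u(y-x)+W(x)\},\qquad W(x)=\beta EV(zf(x)).\tag{A.1}$$

Optimal paths exist. If $H(y)$ denotes the set of maximizers in (A.1), a feasible path is optimal if and only if $x_{t+1}\in H(y_t)$ almost surely for all $t$.

**Lemma A.1.** *Let $x\in H(y)$ and $c=y-x$. For $y'\ge x$,*

$$V(y')-V(y)\ge u(c+y'-y)-u(c).\tag{A.2}$$

*Hence $V(y')-V(y)\ge u(y')-u(y)$ for $y'\ge y$, and $V$ and $W$ are increasing.*

*Proof.* Saving $x$ is feasible at $y'$, which gives (A.2). The rest follows from $c\le y$ and the concavity of $u$. □

The next lemma has analogues for concave models; see Mitra and Roy (2012).

**Lemma A.2.** *For each $y_0>0$ there are $0<a\le y_0\le b$ such that $zf(x)\in[a,b]$ whenever $y\in[a,b]$, $x\in H(y)$, and $z\in[\underline z,\overline z]$.*

*Proof.* Take $b\ge y_0$ with $\overline zf(b)\le b$. Choose $K$ such that

$$\underline zK\ge2,\qquad \beta\underline zK(\overline z/\underline z)^{\alpha-1}>2^{1-\alpha}.$$

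Choose $\hat x>0$ with $f'\ge K$ on $(0,\hat x]$, and let $a=\min\{y_0,\underline zf(\hat x)\}$.

Suppose $y\ge a$, $x\in H(y)$, and $\underline zf(x)<a$. Then $x<\hat x$ and $2x\le\underline zf(x)<a$, so $c=y-x>a/2$. For small $\delta>0$, Lemma A.1 gives

$$W(x+\delta)-W(x)\ge\beta u'(a\overline z/\underline z)\,\underline zK\delta>u'(a/2)\delta\ge u(c)-u(c-\delta).$$

This contradicts $x\in H(y)$. □

**Lemma A.3.** *Let $D:(0,\infty)\to\mathbb R_+$ be bounded. Suppose that*

$$D(\sigma)\le C\sigma+\theta D(\Lambda\sigma)\qquad(0<\sigma\le\sigma_0),$$

*where $C,\theta\ge0$, $\Lambda>1$, and $\theta\Lambda^\alpha<1$. Then $D(\sigma)=o(\sigma^\alpha)$ as $\sigma\downarrow0$.*

*Proof.* Take $h\in(\alpha,1)$ with $\theta\Lambda^h<1$. Take $K$ so large that $D(\sigma)\le K\sigma^h$ for $\sigma>\sigma_0$ and $C\sigma_0^{1-h}\le K(1-\theta\Lambda^h)$. By induction on $n$, we have $D(\sigma)\le K\sigma^h$ for $\sigma>\sigma_0\Lambda^{-n}$. □

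For $x>0$ and $\sigma\in(0,\infty]$, with $e^{-\infty}=0$, define

$$L(x,\sigma)=W(x)-W(xe^{-\sigma})-u(x-xe^{-\sigma}),\qquad 
\kappa(x)=\inf_{\sigma\in(0,\infty]}\frac{L(x,\sigma)}{\min\{\sigma,1\}^\alpha}.$$

We call $x$ a *barrier* if $\kappa(x)>0$. Note that

$$u(x-xe^{-\sigma})\le u(x)\min\{\sigma,1\}^\alpha.\tag{A.3}$$

**Lemma A.4.**

(i) *If $x$ is a barrier and $y\ge x$, then $H(y)\subset[x,y]$.*

(ii) *For $x>0$ and $\tau\in(0,\infty]$, we have $V(x)-V(xe^{-\tau})\ge\inf_{\sigma\ge\tau}L(x,\sigma)$.*

(iii) *Suppose $zf(x)=x'$, $\kappa(x')\ge0$, and $\nu\ge\rho$ on $(0,x]$, where $0<\rho\le1$. Then*

$$\kappa(x)\ge\beta\mu\{z\}\rho^\alpha\kappa(x')-u(x).$$

*Proof.* (i) If $0\le\tilde x<x$, subadditivity of $u$ gives

$$u(y-\tilde x)-u(y-x)\le u(x-\tilde x)<W(x)-W(\tilde x).$$

So saving $x$ is strictly better than saving $\tilde x$.

(ii) Any element of $H(xe^{-\tau})$ has the form $xe^{-\sigma}$ with $\sigma\ge\tau$. For this $\sigma$,

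$$V(xe^{-\tau})\le u(x-xe^{-\sigma})+W(xe^{-\sigma}).$$

Subtract this from $V(x)\ge W(x)$.

(iii) Since $zf(xe^{-\sigma})\le x'e^{-\rho\sigma}$, part (ii) gives

$$W(x)-W(xe^{-\sigma})\ge\beta\mu\{z\}\kappa(x')\min\{\rho\sigma,1\}^\alpha.$$

Now use $\min\{\rho\sigma,1\}\ge\rho\min\{\sigma,1\}$ and (A.3). □

The next lemma produces barriers.

**Lemma A.5.** *Let $S\subset(0,\infty)$ be finite, and let $P(s,s')=\mu\{s'/f(s)\}$ for $s,s'\in S$. Let $\gamma,\theta>1$, $\sigma_0\in(0,1/\gamma]$, $k>0$, and $v:S\to(0,\infty)$. Suppose that for every $s\in S$,*

$$\nu\ge\gamma\text{ on }[se^{-\sigma_0},s],\qquad \beta\gamma^\alpha\sum_{s'\in S}P(s,s')v(s')\ge\theta v(s),\tag{A.4}$$

$$(\theta-1)kv(s)\ge u(s),\qquad W(s)-W(se^{-\sigma_0})\ge kv(s)+u(s).\tag{A.5}$$

*Then $\kappa(s)\ge kv(s)$ for every $s\in S$.*

*Proof.* We show by induction on $n$ that

$$L(s,\sigma)\ge kv(s)\min\{\sigma,1\}^\alpha\qquad\text{for all }s\in S,\ \sigma\ge\sigma_0\gamma^{-n}.$$

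For $n=0$ this follows from (A.3) and (A.5).

Assume it for $n$, and let $\sigma_0\gamma^{-n-1}\le\sigma<\sigma_0$. Then $f(se^{-\sigma})\le f(s)e^{-\gamma\sigma}$ and $\sigma_0\gamma^{-n}\le\gamma\sigma\le1$. By (A.3), Lemma A.4(ii), and the induction hypothesis,

$$
\begin{aligned}
L(s,\sigma)&\ge\beta\sum_{s'}P(s,s')\,[V(s')-V(s'e^{-\gamma\sigma})]-u(s)\sigma^\alpha\\
&\ge\beta\sum_{s'}P(s,s')\,kv(s')(\gamma\sigma)^\alpha-u(s)\sigma^\alpha\\
&\ge[\theta kv(s)-u(s)]\sigma^\alpha\ \ge\ kv(s)\sigma^\alpha.\qquad\square
\end{aligned}
$$

**Remark A.1.** Consider a family of models in which (A.4) holds with the same $S,\gamma,\theta,\sigma_0,v$. If $W(s)-W(se^{-\sigma_0})\to\infty$ along the family for each $s\in S$, then $k$ can be taken arbitrarily large. Hence $\kappa(s)\to\infty$ for each $s\in S$.

### A.2 Proof of Proposition 2.1

Part (i) follows from Lemma A.2, which gives $a\le y_t\le b$ and $f^{-1}(a/\underline z)\le x_{t+1}\le b$.

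For (ii), let $Z=\{y>0:V(y)=W(y)\}$, the set of outputs at which zero consumption is optimal. It is relatively closed. For $y\in Z$, (A.2) gives $V(y+\delta)-V(y)\ge u(\delta)$, so $V$ has no finite derivative at $y$. Since $V$ is monotone, $Z$ has measure zero.

If $y_0\notin Z$, then $c_0>0$. Suppose $c_t>0$ and write $x=x_{t+1}$. For small $\delta>0$, optimality and (A.2) give

$$u(c_t)-u(c_t-\delta)\ge\beta E_t\big[u\big(c_{t+1}+z_{t+1}(f(x+\delta)-f(x))\big)-u(c_{t+1})\big].\tag{A.6}$$

Dividing by $\delta$ and applying Fatou's lemma, we obtain

$$u'(c_t)\ge\beta E_t[u'(c_{t+1})z_{t+1}f'(x_{t+1})].\tag{A.7}$$

Thus $c_{t+1}>0$ almost surely. By (i), $f'(x_{t+1})$ is bounded away from zero, so induction gives $Eu'(c_t)<\infty$ and $Q_t<\infty$.

If $\mu$ has finite support, $c_{t+1}$ takes finitely many values, all positive. Then (A.6) also holds for small $\delta<0$, which yields (2.3). □

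### A.3 Proof of Proposition 2.2 and Theorem 3.1

Take $[a,b]$ from Lemma A.2, and let $\underline x=f^{-1}(a/\underline z)$. Choose a finite $\eta>1$ that bounds $\nu$ on $[\underline x/e,b]$. In case (i) of the theorem, take $\eta=\beta^{-1/\alpha}$. In cases (ii) and (iii), choose $\eta$ so that also $\beta p_s\eta^\alpha<1$. Then

$$f(xe^{-\sigma})\ge f(x)e^{-\eta\sigma}\qquad(\underline x\le x\le b,\ 0\le\sigma\le1).\tag{A.8}$$

Define the bounded function

$$D(\sigma)=\sup_{y\in[a,b]}[V(y)-V(ye^{-\sigma})].$$

*Step 1: It suffices to show that $D(\sigma)=o(\sigma^\alpha)$.* Let $y\in[a,b]$, $x\in H(y)$, and suppose $c=y-x\le a/2$. Then $x\ge a/2$. Comparing $x$ with $xe^{-\sigma}$ for $\sigma\le1$ gives

$$u\big(c+x(1-e^{-\sigma})\big)-u(c)\le W(x)-W(xe^{-\sigma})\le\beta D(\eta\sigma).$$

Hence

$$u(c)\ge u\big(a(1-e^{-\sigma})/2\big)-\beta D(\eta\sigma).$$

If $D(\sigma)=o(\sigma^\alpha)$, the right side is positive for some fixed small $\sigma$. Consumption is then bounded away from zero, and $Q_t=O(\beta^t)$.

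*Step 2: Cases (ii) and (iii).* Let $y\in[a,b]$, $x\in H(y)$, and $\sigma\le1$. Saving $xe^{-\sigma}$ out of $ye^{-\sigma}$ shows, by (A.8), that

$$V(y)-V(ye^{-\sigma})\le b^\alpha\sigma+\beta E\big[V(zf(x))-V(zf(x)e^{-\eta\sigma})\big].\tag{A.9}$$

Truncate the density of the absolutely continuous part of the law of $\ln z$ at a level $K$. For large $K$, the rest of the law has mass $p$ with $\beta p\eta^\alpha<1$. The truncated density contributes to the expectation in (A.9) at most

$$K\int_{\ln a}^{\ln b}[V(e^Y)-V(e^{Y-\eta\sigma})]\,dY\le KV(b)\eta\sigma.$$

Therefore $D(\sigma)\le C\sigma+\beta pD(\eta\sigma)$ for a constant $C$, and Lemma A.3 applies.

*Step 3: Case (i) and the deterministic case.* Let $U=u(b)/(1-\beta)$. Choose $\delta>0$ and $n\ge1$ such that

$$\frac{u(\delta)}{1-\beta}+\beta^nU\le \frac{u(a)}2.$$

Take an optimal path from $y\in[a,b]$, and let $\tau$ be the first $t$ with $c_t\ge\delta$. Realized lifetime utility is always at most $U$, and it is at most $u(a)/2$ on $\{\tau\ge n\}$. Since $V(y)\ge u(a)$,

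$$\Pr(\tau\ge n)\le\pi,\qquad\text{where }\pi=1-\frac{u(a)}{2U}<1.\tag{A.10}$$

If $\mu$ is degenerate, this probability is $0$ or $1$, so we may take $\pi=0$.

Let $\eta^n\sigma\le\min\{1,\delta/(2b)\}$. Starting from $ye^{-\sigma}$, use the following plan.

- In periods $t<\min\{\tau,n\}$, save $x_{t+1}e^{-\eta^t\sigma}$.
- If $\tau<n$, save $x_{\tau+1}$ in period $\tau$ and follow the original path thereafter.
- If $\tau\ge n$, continue optimally from period $n$.

By (A.8), output in period $t\le\min\{\tau,n\}$ is at least $y_te^{-\eta^t\sigma}$. In each period $t<\min\{\tau,n\}$, consumption is therefore at least $c_te^{-\eta^t\sigma}$, and the utility loss is at most $b^\alpha\eta^n\sigma$.

If $\tau<n$, consumption in period $\tau$ is at least $c_\tau-b\eta^n\sigma\ge\delta/2$. The loss in that period is at most $u'(\delta/2)b\eta^n\sigma$, and there is no later loss. If $\tau\ge n$, the loss in continuation value at date $n$ is at most $D(\eta^n\sigma)$.

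The plan is thus feasible, and for a constant $C$,

$$D(\sigma)\le C\sigma+\pi\beta^nD(\eta^n\sigma).$$

In both cases $\pi(\beta\eta^\alpha)^n<1$, so Lemma A.3 applies. □

### A.4 Proof of Theorem 3.2

*Step 1: Cycles.* Note that $\eta>1$. Choose atoms $\zeta_1<\dots<\zeta_m$, with $m\ge2$, whose total mass $p$ satisfies $\beta p\eta^\alpha>1$. Let $q_i=\mu\{\zeta_i\}$ and $q=\min_iq_i$. Fix $\theta>1$ such that $\lambda=\beta\eta^\alpha/\theta$ satisfies $\lambda p>1$.

The *type* of a word of length $N$ in these atoms is the vector $(N_1,\dots,N_m)$ counting their occurrences. There are at most $(N+1)^m$ types, so some type has probability at least $p^N/(N+1)^m$. Fix $N$ so large that this number exceeds both $\lambda^{-N}$ and $\max_iq_i^N$, and fix such a type. It involves at least two atoms.

Define $A>0$ by $A^N\prod_i\zeta_i^{N_i}=1$, and put $d_i=\ln(A\zeta_i)$. Then $\sum_iN_id_i=0$. The $d_i$ are distinct, so both signs occur among those with $N_i>0$. In particular, $d_m>0$.

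Each word defines a walk that starts at $1$ and is multiplied by $A\zeta_i$ when $\zeta_i$ occurs. Words of the chosen type give closed walks. Let $S$ be the finite set of points these walks visit.

Let $w$ be a word of length $2N$ and type $(2N_1,\dots,2N_m)$ in which all atoms with $d_i<0$ come first. Let $s_0=1,s_1,\dots,s_{2N}=1$ be its walk. Its lowest point is

$$\ell=(\min S)^2<\min S.$$

Put $S'=S\cup\{s_0,\dots,s_{2N}\}$.

*Step 2: The technology.* Choose $r\in(0,1)$ with $\beta qr^{\alpha-1}\ge R$, and let $\rho=r^{2N}/(2\eta^{2N-1})<1$. There is a $C^\infty$ function $F:\mathbb R\to\mathbb R$ such that:

(a) $\rho\le F'\le\eta$;

(b) $F(\ln s)=\ln(As)$ for $s\in S'$;

(c) $F'=\rho$ on $(-\infty,\ln\ell]$, while $F'=\eta$ near each point of $\ln S$ and on a right half-line;

(d) $F(X)\ge X+\ln A-d_m/2$ for all $X$.

To construct it, set $F(\ln\ell)=\ln(A\ell)$ and $F'=1+\phi$, where $\phi$ is smooth with values in $[\rho-1,\eta-1]$. Let $\phi=\rho-1$ to the left of $\ln\ell$, and let $\phi$ rise from $0$ to $\eta-1$ to the right of $1+\ln\max S'$. In between, let $\phi$ vanish except on short one-sided intervals adjoining $\ln\ell$ and the points of $\ln S$. On each of these intervals, give $\phi$ the values required by (c) and integral zero. This is possible because $\rho-1<0<\eta-1$. If the intervals are short enough, (b) and (d) hold.

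We next cap $F$. Let $\psi$ be a convex $C^\infty$ function with $\psi(t)=|t|$ for $|t|\ge1$, and let

$$M(X,Y)=\tfrac12[X+Y-\psi(X-Y)].$$

Then $M(X,Y)\le\min\{X,Y\}$, with equality when $|X-Y|\ge1$. The partial derivatives of $M$ are nonnegative and sum to one. For a large parameter $B$, define

$$F_B(X)=M\big(F(X),\ \rho X+(1-\rho)\ln B\big),\qquad f(x)=e^{F_B(\ln x)},\qquad f(0)=0.$$

This $f$ is $C^\infty$ on $(0,\infty)$, has $\rho\le\nu\le\eta$, and is proportional to $x^\rho$ near $0$ and near $\infty$. So it is a technology.

Let $X_B$ solve $F(X)-\rho X=(1-\rho)\ln B-1$. Then

$$X_B=\frac{1-\rho}{\eta-\rho}\ln B+O(1).$$

Since $F(X)-\rho X$ is nondecreasing,

$$F_B(X)=F(X)\ \ (X\le X_B),\qquad F_B(X)\ge\rho X+(1-\rho)\ln B-1\ \ (X\ge X_B).\tag{A.11}$$

In particular, on any given bounded interval $f$ is independent of $B$ for large $B$. Also $f(x)\le B^{1-\rho}x^\rho$, so output that starts below $b=B\overline z^{1/(1-\rho)}$ never exceeds $b$.

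*Step 3: For fixed $y>0$ and $\sigma>0$,*

$$V(ye^\sigma)-V(y)\to\infty\qquad\text{as }B\to\infty.\tag{A.12}$$

Constants in this step are independent of $B$. Suppose that, starting from $y$, nothing is consumed and the shock repeatedly equals $\zeta_m$.

Until it exceeds $X_B$, log output follows the map $X\mapsto F(X)+\ln\zeta_m$. By (d), this map raises $X$ by at least $d_m/2$. On a right half-line it is affine with slope $\eta>1$. So log output exceeds $X_B$ within $O(\ln\ln B)$ periods.

From then on, (A.11) bounds the map below by an affine contraction with slope $\rho$. The fixed point of this contraction is $\ln B+O(1)$, which exceeds $X_B$ for large $B$. Log output therefore stays above $X_B$, and after $O(\ln\ln B)$ further periods it is at least $\ln B-O(1)$. Consuming everything at that date gives

$$V(y)\ge(\beta q)^{O(\ln\ln B)}\,u\big(Be^{-O(1)}\big)\ge B^\alpha(\ln B)^{-C_1}\tag{A.13}$$

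for some $C_1$ and all large $B$.

Now take an optimal path from $y$. Starting from $ye^\sigma$, save $x_{t+1}e^{\rho^t\sigma}$ in period $t$. Since $\nu\ge\rho$, this plan is feasible and yields consumption at least $c_te^{\rho^t\sigma}$. Hence for every $n$,

$$V(ye^\sigma)-V(y)\ge\alpha\sigma\sum_{t=0}^\infty(\beta\rho)^tEu(c_t)\ge\alpha\sigma\rho^n\Big[V(y)-\frac{\beta^nu(b)}{1-\beta}\Big].$$

Since $u(b)=O(B^\alpha)$, (A.13) allows us to choose $n=O(\ln\ln B)$ so that the bracket is at least $V(y)/2$. The right side is then at least $B^\alpha(\ln B)^{-C_2}$ for some $C_2$. This proves (A.12).

*Step 4: Barriers.* For large $B$ we have $f(s)=As$ on $S'$. The matrix $P$ of Lemma A.5 is then independent of $B$, and $P^N(1,1)\ge\lambda^{-N}$ by Step 1. Define

$$v(s)=\sum_{j=0}^{N-1}\lambda^jP^j(s,1),\qquad s\in S.$$

Every $s\in S$ leads to $1$ within $S$ in fewer than $N$ steps, so $v>0$. Moreover,

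$$\lambda(Pv)(s)=v(s)-\mathbf 1_{\{s=1\}}+\lambda^NP^N(s,1)\ge v(s).$$

Together with (c), this gives (A.4) with $\gamma=\eta$ and some $\sigma_0$ independent of $B$.

For $s\in S$,

$$W(s)-W(se^{-\sigma_0})\ge\beta q\,[V(\zeta_1As)-V(\zeta_1Ase^{-\eta\sigma_0})],$$

which tends to infinity by (A.12). By Remark A.1, $\kappa(1)\to\infty$ as $B\to\infty$. Applying Lemma A.4(iii) backward along $s_{2N},s_{2N-1},\dots,s_0$ shows that $\kappa(s_j)\to\infty$ for every $j$. Fix $B$ so large that all the $s_j$ are barriers.

*Step 5: Divergence.* Let $g$ be the composition of the maps $x\mapsto\zeta_if(x)$ in the order given by $w$. Then $g(1)=1$. Since $\nu(\ell)=\rho$,

$$g'(1)=\prod_{j=0}^{2N-1}\nu(s_j)\le\rho\eta^{2N-1}<r^{2N}.$$

So there is $\epsilon>0$ such that $0\le g(y)-1\le r^{2N}(y-1)$ for $y\in[1,1+\epsilon]$.

Extend $w$ and $\{s_j\}$ periodically, and take any optimal path from $y_0\in[1,1+\epsilon]$. The first $t$ shocks follow $w$ with probability at least $q^t$. On this event, Lemma A.4(i) and induction give $s_t\le x_{t+1}\le y_t$.

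On the same event, $y_t$ is at most the output obtained by consuming nothing. By the bound on $g$, and because the intermediate maps are locally Lipschitz, this output is at most $s_t+C_3r^t$ for a constant $C_3$. Hence $c_t\le C_3r^t$ on this event, and

$$Q_t\ge(\beta q)^t(C_3r^t)^{\alpha-1}\ell\ge C_3^{\alpha-1}\ell\,R^t.$$

Finally, $Z$ is relatively closed and null, so $(1,1+\epsilon)\setminus Z$ contains a nonempty open interval $I$. Proposition 2.1(ii) completes the proof. □

### A.5 Proof of Theorem 3.3

Choose $\gamma<\eta_f$ with $\beta\gamma^\alpha>1$. In part (ii), choose $\gamma$ and $r\in(\rho,1)$ so that $\gamma^{-\alpha}+r^{1-\alpha}<\beta$. By continuity, there are $s>0$ and $\sigma_0\in(0,1/\gamma]$ such that $\nu\ge\gamma$ on $[se^{-\sigma_0},s]$.

Choose probabilities $q_L+q_M+q_H=1$ with $q_H>0$ and $\beta q_M\gamma^\alpha>1$. In part (i), take $q_L=0$. In part (ii), require also that

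$$R=\beta q_Lr^{\alpha-1}>1,$$

which the choice of $\gamma$ and $r$ permits. Assign these probabilities to the values $z_L,z_M,z_H$, where $z_H$ is a large parameter and

$$z_M=\frac{s}{f(s)},\qquad \ell=f^{-1}\Big(\frac{s}{z_H}\Big),\qquad z_L=\frac{\ell}{f(\ell)}.$$

As $z_H\to\infty$, both $\ell$ and $z_L$ tend to zero. By Lemma A.1,

$$W(s)-W(se^{-\sigma_0})\ge\beta q_Hz_H^\alpha\,[u(f(s))-u(f(se^{-\sigma_0}))]\to\infty.$$

Remark A.1, with $S=\{s\}$, $v=1$, and $\theta=\beta q_M\gamma^\alpha$, gives $\kappa(s)\to\infty$.

*Part (i).* Fix $z_H$ so large that $s$ is a barrier, and let $y_0=s$. By Lemma A.4(i), $H(s)=\{s\}$. On the event $z_1=\dots=z_t=z_M$ we therefore have $c_t=0$ and $x_{t+1}=s$. Hence $Q_t=\infty$.

*Part (ii).* Since $z_Hf(\ell)=s$, and $\nu\ge\rho/2$ near zero, Lemma A.4(iii) shows that $\ell$ is a barrier for large $z_H$. The ratio $f(x)/x$ is strictly decreasing near zero, tends to infinity there, and is bounded outside every neighborhood of zero. We may therefore fix $z_H$ so large that $\ell$ is a barrier and

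$$z_Lf(x)<x\ \text{ for }x>\ell,\qquad \nu(\ell)<r,\qquad \beta q_Hz_Hf'\ge2\ \text{ on }(0,\ell].\tag{A.14}$$

Take any $y_0>0$ and any optimal path. We claim that $y_n\ge\ell$ for some $n$ along the history in which every shock equals $z_H$. Suppose not. If consumption is always zero along this history, then (A.14) gives $y_{t+1}\ge2y_t$, a contradiction. Otherwise consumption is positive at some date. From that date on, (A.7) and (A.14) give $u'(c_{t+1})\le u'(c_t)/2$. This contradicts $u'(c_t)\ge u'(\ell)$, and the claim follows.

Now let the next $k$ shocks equal $z_L$, and write $g=z_Lf$. By Lemma A.4(i) and induction,

$$\ell\le x_{n+k+1}\le y_{n+k}\le g^k(y_n).$$

By (A.14), $g^k(y_n)$ decreases to $\ell$, and $g'(\ell)=\nu(\ell)<r$. Thus $c_{n+k}\le Cr^k$ along this history, for some $C>0$. It follows that

$$Q_{n+k}\ge(\beta q_H)^n(\beta q_L)^k(Cr^k)^{\alpha-1}\ell=(\beta q_H)^nC^{\alpha-1}\ell\,R^k.\qquad\square$$

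### A.6 Proof of Propositions 4.1 and 4.2

In Proposition 4.1, (a) implies (b) by Theorem 3.1(i), and (b) plainly implies (c). A nondegenerate discrete distribution has at least two atoms and $p_a=1$, so (c) implies (a) by Theorem 3.2. Proposition 4.2 follows from Theorems 3.1(i) and 3.3(i). □
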